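# Subsidization and Investment: A Sharp Threshold under Regulated Access Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Sponsored data lets Content Providers (CPs) pay part of their users' usage charges. Its main economic justification is that the added revenue leads Internet Service Providers (ISPs) to build capacity. We determine when this is guaranteed in Ma's model of subsidization competition, extended to ISPs that compete in capacity at a regulated price. We assume convex capacity costs, congestion that depends on load per unit of capacity, and congestion elasticities that do not decrease with load. Let $K$ bound the ratio between the CPs' elasticities, and let $\zeta$ be the largest ISP market share before deregulation. If $\zeta K\le 4$, any subsidies that attract users and that the ISPs take as given raise equilibrium capacity. For $n$ identical ISPs with linear costs, this guarantee holds if and only if $K\le 4n$, and beyond $4n+1$ every CP can lose both traffic and profit. If CPs choose subsidies after observing capacity, the guarantee holds up to a factor $1-O(H)$, where $H$ is a Herfindahl index of the content market, provided that demands are log-concave and elasticities are proportional. For a price-setting monopolist with linear cost in the exponential model, we find the exact worst-case loss of capacity.

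## 1 Introduction

Access networks must keep expanding, yet much of the value they carry is collected by CPs that do not pay for delivery. Ma [1] proposed to close this gap without giving priority to any traffic: each CP may voluntarily subsidize the usage fees of its own users. Under regularity conditions, he showed that relaxing the cap on subsidies raises the utilization and revenue of an ISP whose price and capacity are fixed. He argued that the ISP would then expand, and that expansion would relieve the CPs hurt by the added congestion. The capacity decision itself was left for future work.

Investment, however, depends on marginal revenue. An ISP paid per byte expands in order to recover the traffic that congestion drives away. If subsidies fill the network with traffic that tolerates congestion, the ISP earns more from its existing capacity and may have less reason to add to it. We determine when this effect can dominate.

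Section 3 adds competing ISPs and their capacity decisions to the model of [1]. Section 4 treats a regulated price, Section 5 a monopolist, and Section 6 the limits of the model. Throughout, costs are convex, congestion depends on load per unit of capacity, and congestion elasticities are nondecreasing. With $K$ and $\zeta$ as in the abstract, our analytical results are the following.

- At a regulated price, subsidies that attract users and that the ISPs take as given raise capacity if $\zeta K\le4$. They cannot reduce the traffic of all CPs if $\zeta(K-1)\le4$. With linear costs, every CP keeps at least a fraction $e^{-\zeta(K-1)}$ of its traffic (Theorem 1).
- With log-concave demands and proportional elasticities, we also treat the game in which CPs respond to capacity. The capacity guarantee holds up to an explicit concentration factor, and the bound $e^{-\zeta(K-1)}$ also protects profits (Theorem 2).
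- All three bounds are sharp for every number of identical ISPs, and the concentration factor cannot be dropped (Theorem 3).
- In the exponential model, the worst-case capacity ratio for a price-setting monopolist with linear cost is exactly $(KL)^{-1/2}$, where $L$ bounds the ratio between price sensitivities (Theorem 4).

Within the model, these results have three policy implications.

- Higher short-run revenue is not evidence of higher investment. Capacity, revenue and welfare can all be lower in the long run.
- Whether access is competitive enough for the capacity guarantee can be checked before deregulation, without knowing the CPs' profitabilities or the ISPs' cost levels.
- A price-setting monopolist offers no such guarantee at any level of heterogeneity $K>1$.

## 2 Related Work

### 2.1 Sponsored Data and Zero-Rating

Our physical model and subsidy game come from Ma [1]. Wang, Ma and Xu [2] study how two-sided prices vary with an exogenous capacity. Jullien and Sand-Zantman [3], Somogyi [4], and Gautier and Somogyi [5] examine the welfare effects of sponsorship and zero-rating. Vyavahare, Manjunath and Nair [6] let two ISPs set sponsorship charges and show that both CPs in their model can lose profit. In our examples the charge is fixed, and the CPs lose traffic because capacity shrinks.

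### 2.2 Investment in Access Networks

It is known that new revenue sources can weaken investment. Choi and Kim [7] show this for paid priority, and Spence [8] explains why a monopolist's choice of quality follows its marginal customers. Hoernig and Monteiro [9] study capacity under zero-rating with network effects and no payments from CPs. Agarwal and Manjunath [10] let CPs contribute directly to capacity. Capacity competition under congestion, without subsidies, is studied in [11, 12]. We know of no earlier sharp condition under which sponsorship by arbitrarily many heterogeneous CPs must raise capacity.

### 2.3 Comparative Statics of Oligopoly

Our capacity game is a Cournot game, in which an outward shift of demand can have perverse effects [13, 14]. The classical conditions are local and involve the slope and curvature of aggregate demand. Ours is global and involves only the spread of individual elasticities and one market share. We borrow the Bhatia–Davis inequality [15], the Cournot potential of Monderer and Shapley [16], and the share-function method of Cornes and Hartley [17].

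## 3 Long-Run Internet Model

### 3.1 Physical System

There are finitely many CPs. Users pay a price $p>0$ per unit of traffic, of which CP $i$ covers $s_i\in[0,q]$. CP $i$ has $m_i=m_i(p-s_i)$ users, each with throughput $\lambda_i(\phi)$ at utilization $\phi$. Its traffic is $\theta_i=m_i\lambda_i(\phi)$ and its profit is $U_i=(v_i-s_i)\theta_i$, where $v_i>0$. Total traffic is $\theta=\sum_i\theta_i$. As in [1], welfare is $W=\sum_i v_i\theta_i$.

Utilization is load per unit of capacity. With total capacity $\mu$, it solves

$$\mu\phi=\sum_i m_i\lambda_i(\phi).\tag{1}$$

**Assumption 1.** *Each $m_i(\cdot)$ is positive and nonincreasing. On an interval $(0,\bar\phi)$ with $\bar\phi\le\infty$, each $\lambda_i$ is positive, twice continuously differentiable, and tends to $0$ at $\bar\phi$. Its congestion elasticity $x_i(\phi)=-\phi\lambda_i'(\phi)/\lambda_i(\phi)$ is positive and nondecreasing.*

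Equation (1) then has a unique solution. Examples include $\lambda_i=e^{-\beta_i\phi}$, $(1-\phi)^{\beta_i}$ and $e^{-\beta_i\phi/(1-\phi)}$. The *exponential model*, used for the evaluations in [1], has $\lambda_i=e^{-\beta_i\phi}$ and $m_i(t)=N_ie^{-\alpha_it}$ for all real $t$, with positive parameters.

**Definition 1 (Heterogeneity).** *Let $a(\phi)=\min_i x_i(\phi)$ and $b(\phi)=\max_i x_i(\phi)$. A market has heterogeneity at most $K$ if $b(\phi)\le Ka(\phi)$ for all $\phi$.*

In each example above we may take $K=\beta_{\max}/\beta_{\min}$. We write $w_i=\theta_i/\theta$ for traffic shares and $E=\sum_iw_ix_i$ for the average elasticity.

### 3.2 Capacity Competition

There are $n\ge1$ ISPs with capacities $\mu_j\ge0$ summing to $\mu$. The price and subsidies are the same on every network, so users move until utilizations are equal. ISP $j$ therefore has market share $z_j=\mu_j/\mu$ and profit $p\mu_j\phi-C_j(\mu_j)$. All payoffs are zero if $\mu=0$.

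**Assumption 2.** *Each $C_j$ is increasing, convex and differentiable, with $C_j(0)=0$. Some ISP has $C_j'(0)<p\bar\phi$.*

Assumptions 1 and 2 hold throughout, $K$ bounds the heterogeneity, and all equilibria are in pure strategies. Total capacity is positive in equilibrium, because $\phi\to\bar\phi$ as $\mu\to0$.

**Definition 2 (Capacity Equilibrium).** *A capacity equilibrium for subsidies $\mathbf s$ is a Nash equilibrium among the ISPs with $\mathbf s$ held fixed. A status quo is a capacity equilibrium for $\mathbf s=\mathbf 0$, and $\zeta=\max_jz_j$ is its largest market share.*

Differentiating (1) shows that an ISP with share $z$ has marginal revenue $p\,r_z$, where

$$r_z(\mathbf m,\mu)=\phi\left(1-\frac{z}{1+E}\right).\tag{2}$$

New users raise $\phi$, but they may lower $E$. The next lemma compares the two effects.

**Lemma 1.** *If $0<z\le1$ and $zK\le4$, then for all $\mathbf m$, $\mu$ and $i$,*

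$$\frac{\partial\log r_z}{\partial\log m_i}>0,\qquad-\frac{\partial\log r_z}{\partial\log\mu}\ge\frac{z}{4(1+a(\phi))}.$$

**Lemma 2.** *If the ISPs have identical linear costs, a capacity equilibrium exists for every $\mathbf s$, and every such equilibrium is symmetric. It is unique if $(K-1)^2\le4nK$, and in particular if $K\le4n+1$.*

## 4 Investment under a Regulated Price

When comparing two equilibria, we use plain symbols for the status quo and hats for the market after deregulation.

### 4.1 Subsidies Taken as Given

We first place no restriction on how the subsidies are chosen. This covers contracts signed before the ISPs invest, as well as simultaneous decisions.

**Theorem 1 (Investment Threshold).** *Take any status quo, any subsidies with $\hat{\mathbf m}\ne\mathbf m$, and any capacity equilibrium for those subsidies.*

1. *If $\zeta K\le4$, then $\hat\mu>\mu$ and $\hat\theta>\theta$.*
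2. *If $\zeta(K-1)\le4$, then $\hat\theta_i\ge\theta_i$ for some CP $i$.*
3. *If all costs are linear, then $\lambda_i(\hat\phi)\ge e^{-\zeta(K-1)}\lambda_i(\phi)$ for every CP $i$.*

Theorem 1 allows unequal ISPs, multiple equilibria and subsidies of any size. Part 3 measures the relief that investment provides. At fixed capacity, a rival's subsidy can push a CP's throughput arbitrarily close to zero. Once capacity adjusts, the loss is bounded however large that subsidy is. In particular, with linear costs welfare rises whenever $\sum_iv_i\hat m_i\lambda_i(\phi)>e^{\zeta(K-1)}W$.

### 4.2 Subsidies That Respond to Capacity

In the *capacity-first game*, the ISPs invest and the CPs then play the subsidy game of [1]. Each CP accounts for its own effect on congestion, and each ISP anticipates how the subsidies will react.

**Assumption 3.** *Each $m_i(\cdot)$ is continuously differentiable and log-concave. The elasticities are proportional: $\lambda_i=e^{-\beta_if(\phi)}$ for constants $\beta_i>0$ and a common function $f$.*

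**Lemma 3.** *Under Assumption 3, the subsidy game has a unique equilibrium for each $\mu>0$. Its utilization is continuous and strictly decreasing in $\mu$, with range $(0,\bar\phi)$. With identical linear costs, the capacity-first game has a subgame-perfect equilibrium.*

Call a CP *responsive* if $\partial U_i/\partial s_i=0$ in equilibrium. Every other CP strictly prefers one of the corners $0$ and $q$. Define

$$H=\sum_{i\text{ responsive}}\left(\frac{\beta_i\hat\theta_i}{\sum_k\beta_k\hat\theta_k}\right)^2.$$

This is a Herfindahl index of sensitivity-weighted traffic, and $H\le K\max_i\hat w_i$.

**Theorem 2 (Strategic CPs).** *Under Assumption 3, take any status quo and any subgame-perfect equilibrium of the capacity-first game.*

1. *If $\zeta K\le4$, then*
$$\frac{\hat\mu}{\mu}\ge\max\left\{0,\;1-\frac43\Big(1-\frac1K\Big)H\right\}^4.\tag{3}$$
2. *If all costs are linear, every CP keeps at least a fraction $e^{-\zeta(K-1)}$ of its per-user throughput, its traffic and its profit.*

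The right side of (3) is at least $1-16H/3$. It equals one if $K=1$ or no CP is responsive, and it tends to one as the CPs become small.

### 4.3 Sharpness

**Theorem 3 (Subsidization Paradox).** *Fix $n\ge1$. Each of the following occurs in some exponential market with two CPs, heterogeneity at most $K$, and $n$ ISPs with identical linear costs.*

1. *If $K>4n$, deregulation lowers capacity, total traffic and ISP revenue.*
2. *If $K>4n+1$, it also lowers the traffic and profit of both CPs, and hence welfare.*
3. *For any $K\ge1$ and $\varepsilon>0$, one CP keeps less than a fraction $e^{-(K-1)/n}+\varepsilon$ of its traffic and profit.*
4. *If $n=1$ and $K>1$, deregulation lowers capacity in the capacity-first game.*

*Parts 1–3 hold in every equilibrium of the capacity-first game, where $\mathbf s=(q,0)$ and $H=0$. They also hold in every capacity equilibrium for $\mathbf s=(q,0)$.*

By Lemma 2, these markets have $\zeta=1/n$. Parts 1–3 therefore match the three parts of Theorem 1 exactly. Part 4 shows that the right side of (3) cannot be replaced by one.

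**Regulatory Implications:** With $n$ identical ISPs and linear costs, subsidies taken as given are guaranteed to raise capacity exactly when $K\le4n$. Each additional ISP thus widens the safe range by four. The parameter sets $\beta_i\in\{2,5\}$ and $\beta_i\in\{1,3,5\}$ used in [1] lie on opposite sides of the monopoly threshold. If large CPs can adjust their subsidies after investment, concentration in the content market matters as well.

## 5 Monopoly Pricing and Investment

We now let a single ISP choose its price together with its capacity, both before and after deregulation. The CPs then choose their subsidies.

**Theorem 4 (Worst-Case Capacity).** *Consider exponential markets with $\beta_{\max}/\beta_{\min}\le K$ and $\alpha_{\max}/\alpha_{\min}\le L$, served by one ISP that has linear cost and moves first. Take the infimum of $\hat\mu/\mu$ over all such markets, caps $q$ and equilibria.*

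1. *If the ISP sets its price, the infimum is exactly $1/\sqrt{KL}$.*
2. *If the price is fixed, the infimum is at least $1/K$, and it equals $(1+o(1))/K$ as $K\to\infty$.*

**Regulatory Implications:** With free pricing, capacity is protected across the whole class only if $K=L=1$. Fixing the price protects it up to $K=4$, for any $L$, apart from the factor in (3). For fixed $L$ and very large $K$ the ranking reverses, and the fixed price has the worse guarantee. Price regulation alone therefore does not secure investment when traffic is very diverse.

## 6 Issues and Model Limitations

Our thresholds concern the worst case, and a particular market above them may still expand. The examples near $K=4n$ use large elasticities, but moderate ones can weaken the incentive to invest when $K$ is larger. For an exponential monopoly with elasticities $0.1$ and $3$ and $E=1$, the bracket in (6) below equals $-0.6$ for the less sensitive CP. A small subsidy by that CP lowers marginal revenue.

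We assume that congestion depends only on load per unit of capacity, which excludes gains from statistical multiplexing. Users switch ISPs freely, and the ISPs do not compete in price. We prove existence of equilibrium for identical linear costs. For other costs, our results apply to whichever pure equilibria exist. We do not claim that the constants in (3) are optimal.

## 7 Conclusions

In the model studied here, the investment case for subsidization depends on the diversity of traffic and the concentration of access. At a regulated price, subsidies that attract users and are taken as given raise capacity whenever $\zeta K\le4$. For identical ISPs with linear costs this bound is exact, and slightly beyond it every CP can be worse off. With linear costs, investment nevertheless limits each CP's loss of traffic, and the loss vanishes as the largest ISP's share tends to zero.

## Appendix: Proofs

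Let $u=\log\phi$, $V=\sum_iw_i(x_i-E)^2$ and $J=\sum_iw_i\phi x_i'\ge0$. Expanding $\sum_iw_i(b-x_i)(x_i-a)\ge0$ gives the first inequality below [15]. The other two follow from the AM–GM inequality:

$$V\le(b-E)(E-a)\le\frac{(b-a)^2}{4ab}E^2,\qquad E-a\le\frac{E^2}{4a}.\tag{4}$$

For $0<z\le1$, put

$$Z=Z(E)=\frac{(1+E)(1+E-z)}{z}\ge\frac{E(1+E)}{z}.$$

Along any smooth path of utilizations and traffic volumes,

$$d\log r_z=du+\frac{dE}{Z},\qquad dE=J\,du+\sum_iw_i(x_i-E)\,d\log\theta_i.\tag{5}$$

**Proof of Lemma 1:** We have $d\log\theta_i=d\log m_i-x_i\,du$, and (1) gives $(1+E)\,du=\sum_iw_i\,d\log m_i-d\log\mu$. Substituting in (5),

$$\frac{\partial\log r_z}{\partial\log m_i}=\frac{w_i}{(1+E)Z}\Big[Z+J-V-(1+E)(E-x_i)\Big],\tag{6}$$

$$-\frac{\partial\log r_z}{\partial\log\mu}=\frac{Z+J-V}{(1+E)Z}.\tag{7}$$

By (4) and $b/a\le4/z$,

$$V+(1+E)(E-x_i)\le(E-a)(1+b)<E+\frac{bE^2}{4a}\le E+\frac{E^2}{z}\le Z.$$

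Hence (6) is positive. Similarly,

$$V\le\frac{(b-E)E^2}{4a}\le\frac{E^2}{z}\Big(1-\frac{zE}{4a}\Big)\le Z\Big(1-\frac{zE}{4a}\Big).$$

Hence (7) is at least $zE/(4a(1+E))\ge z/(4(1+a))$. ∎

**Proof of Lemma 2:** Let $c<p\bar\phi$ be the unit cost. Following [16], consider $P=\mu_1\cdots\mu_n\,(p\phi-c)$. Since $\mu\phi=\theta\to0$ as $\mu\to0$, the function $P$ extends continuously by zero at the origin. It is positive somewhere and nonpositive for large $\mu$, so it attains a positive maximum. At a maximizer all capacities are positive, and each $\mu_j$ maximizes $\mu_j(p\phi-c)$ given the others. This is an equilibrium.

In any equilibrium $p\,r_{z_j}\le c$, with equality for active ISPs. Equality for one ISP gives $p\phi>c$. Thus all ISPs are active and their shares are equal. If $(K-1)^2\le4nK$, then (4) gives $V\le nE^2<Z$ for $z=1/n$. By (7), the equation $p\,r_{1/n}=c$ has at most one solution $\mu$. ∎

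**Proof of Theorem 1:** We start with a comparison that will be used again. Suppose that some $\tilde E\in[\hat a,\hat E]$ satisfies

$$p\hat\phi\Big(1-\frac{\hat z_j}{1+\tilde E}\Big)\le C_j'(\hat\mu_j)\quad\text{for all }j.\tag{8}$$

For fixed subsidies, this is the first-order condition with $\tilde E=\hat E$.

Some ISP with $z_j>0$ has $\hat z_j\le z_j$. Put $z=z_j\le\zeta$. If $\hat\mu\le\mu$, then $\hat\mu_j\le\mu_j$, and so $C_j'(\hat\mu_j)\le C_j'(\mu_j)=p\,r_z(\mathbf m,\mu)$. With linear costs, this inequality holds for every $\hat\mu$. In either case,

$$\hat\phi\Big(1-\frac{z}{1+\tilde E}\Big)\le r_z(\mathbf m,\mu).\tag{9}$$

*Part 1.* Suppose $\hat\mu\le\mu$. Since $\hat{\mathbf m}\ge\mathbf m$ and $\hat{\mathbf m}\ne\mathbf m$, Lemma 1 gives $r_z(\hat{\mathbf m},\hat\mu)>r_z(\mathbf m,\mu)$, contradicting (9). So $\hat\mu>\mu$. Then $\hat\theta>\theta$ follows from the left side of (1) if $\hat\phi\ge\phi$, and from the right side otherwise.

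*Part 2.* Suppose $\hat\theta_i<\theta_i$ for all $i$. Then $\hat\phi>\phi$ and $\hat\mu<\mu$, so (9) holds. Because $\hat m_i\ge m_i$, there are $\tau_i\in(0,1]$ with $\hat\theta_i/\theta_i=(\lambda_i(\hat\phi)/\lambda_i(\phi))^{\tau_i}$. Join the two states by the path whose traffic volumes at utilization $y\in[\phi,\hat\phi]$ are $\theta_i(\lambda_i(y)/\lambda_i(\phi))^{\tau_i}$. By (5),

$$-\frac{dE}{du}\le\sum_iw_i\tau_ix_i(x_i-E)\le b\sum_iw_i(x_i-E)^+.$$

The last sum vanishes if $a=b$. Otherwise, convexity gives $(x_i-E)^+\le(b-E)(x_i-a)/(b-a)$. In both cases (4) yields

$$-\frac{dE}{du}\le\frac{b-a}{4a}E^2\le\frac{K-1}{4}E^2\le\frac{E^2}{z}<Z.$$

So $r_z$ strictly increases along the path, contradicting (9).

*Part 3.* We may assume $\hat\phi>\phi$. Then $E\le\hat b$, and (9) gives

$$0<\log\frac{\hat\phi}{\phi}\le\int_{\tilde E}^{E}\frac{dy}{Z(y)}\le z\Big(\frac1{\tilde E}-\frac1E\Big)\le\zeta\Big(\frac1{\hat a}-\frac1{\hat b}\Big).$$

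Since $x_i\le\hat b$ on $[\phi,\hat\phi]$, we obtain $\log(\lambda_i(\phi)/\lambda_i(\hat\phi))\le\hat b\log(\hat\phi/\phi)\le\zeta(K-1)$. This argument uses only (8). ∎

**Proof of Lemma 3:** *Best responses.* Define

$$h_i=-\frac{m_i'}{m_i},\qquad\kappa_i(s)=(v_i-s)^+h_i(p-s),\qquad\sigma_i=\frac{w_ix_i}{1+E}\in(0,1).$$

By log-concavity, $\kappa_i$ is nonincreasing, and it is strictly decreasing where positive. Differentiating as in [1, Theorem 3] shows that $\partial U_i/\partial s_i$ has the sign of $(1-\sigma_i)\kappa_i(s_i)-1$.

Raising $s_i$ weakly raises $\phi$ and $\theta=\mu\phi$, and weakly lowers each $\theta_k$ with $k\ne i$. Since $\phi f'(\phi)$ is nondecreasing, it weakly raises

$$\frac{\sigma_i}{1-\sigma_i}=\frac{\beta_iw_i}{1/(\phi f'(\phi))+\sum_{k\ne i}\beta_kw_k}.$$

Thus $(1-\sigma_i)\kappa_i$ is nonincreasing in $s_i$, and the first-order conditions are sufficient. They read $s_i=S_i(\sigma_i)$, where

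$$S_i(\sigma)=\max\big(\{0\}\cup\{s\in[0,q]:(1-\sigma)\kappa_i(s)\ge1\}\big).$$

Both $S_i$ and $M_i(\sigma)=m_i(p-S_i(\sigma))$ are continuous and nonincreasing on $(0,\infty)$.

We record a bound for later use. Let $\sigma<\sigma^*<1$, and suppose that $s=S_i(\sigma)$ exceeds $s^*=S_i(\sigma^*)$. Then $\kappa_i(s)\ge1/(1-\sigma)$ and $\kappa_i(s^*)\le1/(1-\sigma^*)$. Consequently

$$0\le\log\frac{M_i(\sigma)}{M_i(\sigma^*)}\le(s-s^*)h_i(p-s^*)\le\kappa_i(s^*)-\kappa_i(s)\le\frac1{1-\sigma^*}-\frac1{1-\sigma}.\tag{10}$$

The same bound is trivial if $s=s^*$.

*Equilibria at a given utilization.* Put $G=\sum_k\beta_k\theta_k(1+1/x_k)$, so that $\sigma_i=\beta_i\theta_i/G$. An equilibrium with utilization $\phi$ gives a solution of

$$\frac{\sigma_i}{M_i(\sigma_i)}=\frac{\beta_i\lambda_i(\phi)}{G}\ \text{ for all }i,\qquad\sum_i\sigma_i\Big(1+\frac1{x_i(\phi)}\Big)=1.\tag{11}$$

Conversely, a solution gives an equilibrium with $\theta_i=G\sigma_i/\beta_i$ and $\mu=\theta/\phi$. The map $\sigma\mapsto\sigma/M_i(\sigma)$ is an increasing bijection of $(0,\infty)$. The first equations therefore make each $\sigma_i$ a continuous function of $G$ that decreases strictly from $\infty$ to $0$. So (11) has exactly one solution, and it is continuous in $\phi$. Let $D_q(\phi)$ denote its total traffic.

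*Monotonicity.* Raise $\phi$ by any amount. Let $\delta_i>0$ be the resulting fall in $\log\lambda_i$, and let $\gamma$ be the fall in $\log G$. By (11),

$$\Delta\log\sigma_i=\rho_i(\gamma-\delta_i),\qquad\rho_i=\Big(1+\frac{|\Delta\log M_i|}{|\Delta\log\sigma_i|}\Big)^{-1}\in(0,1],$$

where $\rho_i=1$ if $\sigma_i$ is unchanged. The coefficients $1+1/x_i$ do not rise, so some $\sigma_k$ does not fall. Hence $\gamma\ge\delta_{\min}$, and

$$-\Delta\log\theta_i=\rho_i\delta_i+(1-\rho_i)\gamma\ge\delta_i-(1-\rho_i)(\delta_i-\delta_{\min})\ge\delta_{\min}.\tag{12}$$

Thus $D_q$ is strictly decreasing. It tends to zero at $\bar\phi$ because the populations are bounded. So $\phi\mapsto D_q(\phi)/\phi$ is a continuous decreasing bijection from $(0,\bar\phi)$ onto $(0,\infty)$, which proves the first two claims. The potential argument of Lemma 2 now applies unchanged and proves the third. ∎

**Proof of Theorem 2:** The function $D_q$ need not be differentiable, so we establish (8) directly, with

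$$\tilde E=\max\Big\{\hat a,\ \hat E\Big(1-\frac43\Big(1-\frac1K\Big)H\Big)\Big\}.$$

Apply (12) between the utilizations $\hat\phi e^{-\nu}$ and $\hat\phi$, and let $\nu\downarrow0$. Then $\delta_i=(\hat x_i+o(1))\nu$. If CP $i$ is not responsive, $S_i$ is locally constant and $\rho_i=1$. If it is responsive, (10) gives $1/\rho_i\le1+\hat\sigma_i/(1-\hat\sigma_i)^2+o(1)$. In that case

$$1-\rho_i\le\frac{\hat\sigma_i}{1-\hat\sigma_i+\hat\sigma_i^2}+o(1)\le\frac43\,\frac{\hat w_i\hat x_i}{\hat E}+o(1).$$

Also $\hat x_i-\hat a\le(1-1/K)\hat x_i$. Averaging (12) with weights $\hat w_i$ and applying Jensen's inequality gives

$$\log\frac{D_q(\hat\phi e^{-\nu})}{D_q(\hat\phi)}\ge(\tilde E+o(1))\nu.$$

Adding capacity $\varepsilon$ therefore lowers $\log\phi$ by at most $\varepsilon/(\hat\mu(1+\tilde E))+o(\varepsilon)$. No ISP gains from this deviation, which proves (8).

*Part 1.* We may assume $\hat\mu<\mu$. Take $z$ as in (9). First raise the populations from $\mathbf m$ to $\hat{\mathbf m}$, and then lower capacity from $\mu$ to $\hat\mu$ at fixed populations. Utilization never exceeds $\hat\phi$ on this path. Lemma 1 and (9) give

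$$\frac{z}{4(1+\hat a)}\log\frac{\mu}{\hat\mu}\le\log\frac{r_z(\hat{\mathbf m},\hat\mu)}{r_z(\mathbf m,\mu)}\le\int_{\tilde E}^{\hat E}\frac{dy}{Z(y)}\le\frac{z}{1+\hat a}\log\frac{\hat E}{\tilde E}.$$

Hence $\hat\mu/\mu\ge(\tilde E/\hat E)^4$, which implies (3).

*Part 2.* Given (8), the proof of Theorem 1(3) bounds $\lambda_i(\hat\phi)$, and hence $\hat\theta_i$. If $s_i>0$, then $\kappa_i\ge1$ on $[0,s_i]$. On that interval, $(v_i-s)m_i(p-s)$ has derivative $m_i(p-s)(\kappa_i(s)-1)\ge0$. So $\hat U_i\ge v_im_i(p)\lambda_i(\hat\phi)$, which gives the bound on profit. ∎

**Proof of Theorem 3:** Take $p=1$, unit cost $c$, and $(\beta_1,\beta_2)=(B,kB)$ with $1\le k\le K$.

We first show that any increase in $m_1$ can be made the equilibrium outcome. By (8), every equilibrium under either timing satisfies $\phi-\phi/(1+B\phi)\le c$, so $\phi<c+1/B$. Let $q=1/2$, and choose $\alpha_1$ so that $e^{\alpha_1q}$ is the desired factor of increase. Choose

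$$\alpha_2v_2<1,\qquad\alpha_1(v_1-q)>1+k(1+Bc).$$

Since $1-\sigma_1\ge1/(1+kB\phi)$, the subsidy equilibrium is $(q,0)$ whenever $\phi<c+1/B$, and neither CP is responsive. As in Lemma 2, every equilibrium under either timing is therefore symmetric and satisfies

$$\phi\Big(1-\frac1{n(1+E)}\Big)=c\tag{13}$$

with the corresponding fixed populations. Equilibria exist by Lemmas 2 and 3.

*Parts 1 and 2.* Choose $k$ slightly above $4n$ for Part 1 and slightly above $4n+1$ for Part 2. In both cases $(k-1)^2<4nk$, so (13) has a unique solution. Given $\eta\in(1,k)$, choose the populations and $c$ so that the status quo has $\phi=1$ and $E=\eta B$. Then, as $B\to\infty$,

$$w_1=\frac{k-\eta}{k-1},\quad V=(k-\eta)(\eta-1)B^2,\quad J=\eta B,\quad Z=n\eta^2B^2+O(B).$$

By (4), $T=n\eta^2-(k-\eta)(\eta-1)$ is positive. Let a dot denote the derivative with respect to $\log m_1$ along (13). By (5),

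$$\dot u=\frac{w_1(E-B)}{Z+J-V}>0,\qquad B\dot u\to\frac{w_1(\eta-1)}{T}.$$

It follows that

$$\frac{\dot\mu}{\mu}=w_1-(1+E)\dot u\to\frac{w_1}{T}\big(n\eta^2-k(\eta-1)\big),$$

$$\frac{\dot\theta_1}{\theta_1}=1-B\dot u\to\frac1T\Big(n\eta^2-\frac{k}{k-1}(k-\eta)(\eta-1)\Big).$$

For $\eta=2$, the first limit is $w_1(4n-k)/T<0$, and $\dot\theta/\theta$ has the same limit. A large $B$ and a small increase in $m_1$ prove Part 1.

For $\eta=2k/(k+1)$, the second limit is $\eta^2(4n+1-k)/(4T)<0$. Since utilization rises, $\theta_2$ falls as well. Profits, welfare, revenue and $\mu=\theta/\phi$ then all fall, which proves Part 2.

*Part 3.* Take $k=K$ and $c=1$, so that equilibrium utilizations lie in $(1,1+1/B)$. Choose $m_1$ so small that $w_1\le1/B$ on this interval, and $\hat m_1$ so large that $\hat w_2\le1/B$ on it. As $B\to\infty$, (13) gives $B(\phi-1)\to1/(nK)$ and $B(\hat\phi-1)\to1/n$. Hence

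$$\frac{\hat U_2}{U_2}=\frac{\hat\theta_2}{\theta_2}=e^{-KB(\hat\phi-\phi)}\to e^{-(K-1)/n}.$$

*Part 4.* Here we choose the demand parameters differently. Take $k=\min\{K,4\}$, $\alpha_1=\alpha_2=1$ and $v_1<1$, so that $s_1=0$ always. Choose the populations and $c$ so that the unique status quo has $\phi=1$ and $w_1=w_2$. As a function of $(\phi,s_2)$,

$$\frac1{\sigma_2}=1+\frac1{kB\phi}+\frac{1+B\phi}{kB\phi}\,e^{(k-1)B(\phi-1)-s_2}.$$

For large $B$, we have $\partial\sigma_2/\partial\phi<0<\partial\sigma_2/\partial s_2$ at $(1,0)$. Set $v_2=1/(1-\sigma_2(1,0))$. Then the equilibrium subsidy is zero on a left neighborhood of $\phi=1$ that does not depend on $q$. The implicit function theorem, applied to $(v_2-s_2)(1-\sigma_2)=1$, shows that the subsidy has a positive right derivative at $1$.

The ISP maximizes $(1-c/\phi)D_q(\phi)$. On the left neighborhood this is at most the status quo profit, and just to the right of $1$ it is larger. Since $D_0\le D_q\le e^qD_0$, all maximizers tend to $1$ as $q\to0$. For small $q$ they therefore satisfy $\hat\phi>1$, and $\hat\mu=D_q(\hat\phi)/\hat\phi<D_q(1)=\mu$. ∎

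**Proof of Theorem 4:** By Lemma 3, we may let the ISP choose $\phi$ in place of $\mu$. Let $g=p-c/\phi$ be its margin per unit of traffic. Its profit is

$$\Pi=gD_q(p,\phi)=g\phi\mu.$$

A positive maximum exists by continuity and exponential decay. Since $D_q\ge D_0$, we have $\hat\Pi\ge\Pi$.

*Lower bound in Part 1.* Let $\bar\alpha$ and $\bar\beta$ be the traffic-weighted averages in the status quo. The first-order conditions are $1/g=\bar\alpha$ and $c/(g\phi^2)=\bar\beta$. Thus $(g\phi)^2\ge c/(\alpha_{\max}\beta_{\max})$.

After deregulation, (12) shows that $\log D_q$ falls with $\phi$ at rate at least $\beta_{\min}$. In the exponential model $S_i$ does not depend on $p$. Raising $p$ by $\varepsilon$ therefore acts on (11) like multiplying $\lambda_i$ by $e^{-\alpha_i\varepsilon}$. The argument for (12) then shows that $\log D_q$ falls with $p$ at rate at least $\alpha_{\min}$.

Neither a lower price nor a lower utilization is profitable at the optimum, so $1/\hat g\ge\alpha_{\min}$ and $c/(\hat g\hat\phi^2)\ge\beta_{\min}$. Thus $(\hat g\hat\phi)^2\le c/(\alpha_{\min}\beta_{\min})$, and

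$$\frac{\hat\mu}{\mu}=\frac{\hat\Pi}{\Pi}\cdot\frac{g\phi}{\hat g\hat\phi}\ge\frac1{\sqrt{KL}}.$$

*Lower bound in Part 2.* If $\hat\phi\le\phi$, then $\hat\mu\ge\mu$ by (1). Otherwise $\tilde E\ge\hat a\ge E/K$. The status quo condition gives $g\phi=c/E$, and (8) gives $\hat g\hat\phi\le c/\tilde E$. So $\hat\mu/\mu\ge\tilde E/E\ge1/K$.

*Upper bounds.* Take two CPs with $\alpha_1=\beta_1=1$, $\beta_2=K$ and $\alpha_2v_2<1$. The ISP's profit is everywhere at most its profit under the fixed subsidies $(q,0)$. For large $v_1$, the two agree at a maximizer of the latter. Every true optimum is then an optimum under $(q,0)$ with the same profit, so it suffices to study these fixed subsidies.

In both constructions we choose $N_1$ and $N_2$ so that, where the margin is positive, profit is $e^{-q/2}\pi_1+\pi_2$ before deregulation and $e^{q/2}\pi_1+\pi_2$ after it. The functions $\pi_i$ take values in $[0,1]$. In the limits below, $\sup\pi_i\to1$ and $\sup\min\{\pi_1,\pi_2\}\to0$. It follows that $\pi_2\to1$ at status quo optima, $\pi_1\to1$ at deregulated optima, and $\hat\Pi/\Pi\to e^{q/2}$.

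For Part 1, suppose first that $K\ne L$. Take $\alpha_2=L$ and write $\phi=y\sqrt c$. The functions are

$$\pi_i=\alpha_ig\,e^{1-\alpha_ig}\exp\Big(-\sqrt c\,\big(\sqrt{\alpha_i/y}-\sqrt{\beta_iy}\big)^2\Big).$$

As $c\to\infty$, they concentrate at the distinct values $y=\sqrt{\alpha_i/\beta_i}$, and $\pi_i\to1$ forces $gy\to(\alpha_i\beta_i)^{-1/2}$. Hence $\hat\mu/\mu\to e^{q/2}/\sqrt{KL}$. Now let $q\to0$. If $K=L>1$, let $\alpha_2$ approach $L$ from below. If $K=L=1$, a market in which nobody subsidizes attains the bound.

For Part 2, take $\alpha_2=p=1$ and $c=K$, and write $\phi=c+y$, so that $\mu=\Pi/y$. The functions are

$$\pi_i=\frac{c}{c+y}\,\beta_iy\,e^{1-\beta_iy}.$$

As $K\to\infty$, $\pi_1$ vanishes uniformly for $y\le K^{-1/2}$ and $\pi_2$ does so for $y\ge K^{-1/2}$. Moreover, $\pi_i\to1$ forces $\beta_iy\to1$. Hence $K\hat\mu/\mu\to e^{q/2}$, and $q>0$ is arbitrary. ∎
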